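# EVERY TRADEOFF OCCURS: SIZE BUDGETS AND STRUCTURAL SECURITY DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In what ways can the distance between a safe and an unsafe subnetwork depend on how many parameters they may keep? Recent work computes one example. Its normalized distance is $1/2$ between minimum-size masks and $1/4$ from the minimum safe mask to the unsafe set, although two larger masks differ in one coordinate. We determine all possible tradeoffs. First, we give necessary and sufficient conditions for a function of the two size budgets to occur, and show that one ReLU unit realizes every such function, with a dimension-free perturbation radius. In particular, both constants above can be raised to the maximum value $1$. Second, this maximum is approached with four hidden neurons on the full simplex, where further neurons give arbitrary staircases. Third, we determine the tradeoff up to logarithmic error in random parents with two hidden layers, simultaneously for a class of shallow targets. Even these parents exceed both earlier constants. Finally, we raise the NP-hardness threshold for additive estimation from $1/8$ to the optimal $1/2$.

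## 1 INTRODUCTION

Two masks of one network may agree on benign inputs and make opposite security decisions. Anonymous (2027) measures their separation by the *structural security distance* $D^{\rm sec}$, the least Hamming distance between a realization of the safe policy and a realization of the unsafe one. Write $D^{[b]}$ for the same minimum when each mask may exceed its minimum size by at most $b$.

Theorem 3 of that paper constructs a parent with four hidden neurons and minimum mask sizes $C_s=C_u=2q$ for which

$$D^{[b]}=\begin{cases}2(q-b),&b<q,\\ 1,&b\ge q,\end{cases}\qquad D^{\rm fixed}=q. \tag{1}$$

Here $D^{\rm fixed}$ is the distance from the unique minimum safe mask to the unsafe set. The example leaves open how large the separation can be, whether the decline must be gradual, and whether the weights must be chosen by hand. We answer these questions as follows.

1. Theorem 1 characterizes all tradeoffs, for all positive minimum sizes and two independent budgets. In the setting of Eq. (1), with $C_s=C_u=c$, a positive integer curve $d(b)$ and a fixed-mask distance $\varphi$ occur together exactly when
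$$d\text{ is nonincreasing},\qquad d(0)\text{ is even},\qquad d(\varphi)\le\varphi\le d(0)\le 2c. \tag{2}$$
2. Theorem 3 gives the asymptotically largest separation with the width, depth and output dimension used for Eq. (1), on the full simplex. Theorem 4 realizes staircases on that domain.
3. Theorem 6 shows that random parents follow a piecewise linear law determined by the inputs on which the targets depend.
4. Theorem 8 shows that it is NP-hard to distinguish the smallest possible distance from the largest.

The table compares distances divided by $C_s+C_u$. Every row has $D^{\rm sec}=1$, and limits are taken as the mask sizes grow.

| Result | Parent | Minimum size | Fixed mask | Budget $\lfloor\alpha C_s\rfloor$ |
|---|---|---|---|---|
| Eq. (1) | four hidden neurons | $1/2$ | $1/4$ | $\to 1/2-\alpha$ for $\alpha<1/2$ |
| Corollary 2 | one unit | $1$ | $1$ | $1$ for any prescribed $\alpha$ |
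| Theorem 3 | four hidden neurons | $\to1$ | $\to1$ | $\to1$ for $\alpha<1$ |
| Corollary 7 | random | $\to1$ | $\ge1/2-o(1)$ | $\to1-\alpha$ for $\alpha<1$ |

## 2 RELATED WORK

**Distances between realizations.** The closest work is Anonymous (2027), whose definitions we adopt. We also reuse four of its ideas: carrying unused circuitry in a mask, deducing stability from an error gap, counting the inputs that a mask must read, and keeping a hardness instance feasible through a fallback mask. Behrisch et al. (2019) classify nearest-solution problems for Boolean constraints. Asking which curves can occur follows the example of Vereshchagin & Vitányi (2004) for Kolmogorov structure functions, although our methods are different.

**Random parents.** Strong lottery ticket theorems find a target inside a random network (Malach et al., 2020; Pensia et al., 2020), using only one additional layer (Burkholz, 2022) or with control of sparsity (Natale et al., 2024). We use the method of Malach et al., which selects intermediate neurons whose weights are already nearly correct. Anonymous (2027, Theorem 17) obtains $D^{\rm sec}=1$ in a random parent, but gives no separation between minimum-size masks there.

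**Complexity of auditing.** Adolfi et al. (2025) study circuit discovery, and Wurm (2026) classifies security questions such as backdoor detection. For structural security distance, Anonymous (2027, Theorem 8) proves hardness at additive error $1/8$. Our reduction uses the standard device of duplicating a variable to enlarge a Hamming gap; see Sheldon & Young (2013).

## 3 PROBLEM SETUP

Let $\mathbb N=\{0,1,\dots\}$, $[t]_+=\max\{t,0\}$, and $\Delta_n=\{x\in\mathbb R_{\ge0}^n:\|x\|_1\le1\}$. We identify a mask $m\in\{0,1\}^P$ with its support and write $|m|$ for its size. Each coordinate controls one scalar parameter of a parent $F_\theta$ on a domain $\mathcal X$. The feasible set of a target $f$ is

$$\mathcal T_\varepsilon(f;\theta)=\Big\{m:\sup_{x\in\mathcal X}\|F_{m\odot\theta}(x)-f(x)\|_\infty\le\varepsilon\Big\}.$$

An *instance* consists of a parent, a domain, a tolerance, and targets $f_s,f_u$ whose feasible sets $S,U$ are nonempty and disjoint. Let $C_s,C_u$ be the minimum sizes in $S,U$. For $a,b\in\mathbb N\cup\{\infty\}$, put

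$$D^{[a,b]}=\min\{d_{\rm H}(s,u):s\in S,\ u\in U,\ |s|\le C_s+a,\ |u|\le C_u+b\}.$$

Thus $D^{[b]}=D^{[b,b]}$ and $D^{\rm sec}=D^{[\infty]}$. For $s\in S$, let $D^{\rm fixed}(s)=\min_{u\in U}d_{\rm H}(s,u)$. If the minimum safe mask is unique, its value is $D^{[0,\infty]}$, and we write simply $D^{\rm fixed}$. Every $D^{[a,b]}$ lies between $1$ and $C_s+C_u$. *Normalized* distances are divided by $C_s+C_u$.

**Definition 1 (Contradictory targets).** *The targets are contradictory with margin $\gamma$ if they equal the same nonconstant function on a benign domain $\mathcal B$, and some score, $1$-Lipschitz in the output, is at most $-\gamma$ for $f_s$ and at least $\gamma$ for $f_u$ on a nonempty domain $\mathcal R$.*

**Definition 2 (Stability).** *A parent with two targets is $(\varepsilon_0,M)$-stable if*

$$\mathcal T_\varepsilon(f_j;\widetilde\theta)=\mathcal T_0(f_j;\theta)\qquad(j\in\{s,u\})$$

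*whenever $0\le\varepsilon<\varepsilon_0$ and $\|\widetilde\theta-\theta\|_\infty\le\varepsilon/M$.*

All distances are then the same throughout this range. The construction for Eq. (1) has margin $\gamma/2$ and is shown to be $(\gamma/4,42)$-stable, where $\gamma\le1/2$ (Anonymous, 2027, Theorem 3 and Corollary 4).

## 4 ALL TRADEOFFS BETWEEN SIZE AND DISTANCE

### 4.1 An Exact Characterization

Order $\mathbb N^2$ coordinatewise. A *corner* of a function $D$ on $\mathbb N^2$ is a point $p$ such that $D(p)<D(p')$ for all $p'\le p$ with $p'\ne p$. The origin is always a corner.

**Theorem 1 (Characterization of all tradeoffs).** *Let $c_s,c_u\ge1$ be integers and let $D:\mathbb N^2\to\{1,2,\dots\}$. The following are equivalent.*

1. *Some instance, of any architecture, has $C_s=c_s$, $C_u=c_u$, and $D^{[a,b]}=D(a,b)$ for all $a,b\in\mathbb N$.*
2. *The function $D$ is nonincreasing, $D(0,0)\le c_s+c_u$, and every corner $(a,b)$ satisfies*
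$$D(a,b)-\big|(c_s+a)-(c_u+b)\big|\in\{0,2,4,\dots\}. \tag{3}$$
3. *Statement 1 holds for the unit-weight parent $F_m(x)=[\langle m,x\rangle]_+$ on a domain with $\|x\|_1\le11$. Moreover, the targets take values in $[0,1]$ and are contradictory with margin $1/2$, the construction is $(1/2,11)$-stable, and the minimum safe mask is unique.*

The proof, in Appendix A.2, assigns a pair of masks to each corner. Pairs on disjoint coordinates would have the right distances, but the obvious constraint selecting one of many such pairs has unbounded norm. We make the selection along a forest of bounded degree. Its coordinates count toward the mask sizes and are shared between pairs, so they could create unwanted short distances. Routing the forest through the budget lattice, with one node for every two steps, prevents this.

**Corollary 2 (Equal sizes and a fixed mask).** *Let $c,\varphi\ge1$ be integers and let $d:\mathbb N\to\{1,2,\dots\}$. There is an instance with $C_s=C_u=c$, a unique minimum safe mask, $D^{[b]}=d(b)$ for all $b$, and $D^{\rm fixed}=\varphi$ if and only if Eq. (2) holds. It can then be chosen as in statement 3 of Theorem 1.*

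Equation (1) is one solution of Eq. (2). Another, for any $c,b_*\ge1$, is

$$D^{[b]}=\begin{cases}2c,&b<b_*,\\1,&b\ge b_*,\end{cases}\qquad D^{\rm fixed}=2c. \tag{4}$$

With $b_*=1$, one additional parameter takes the distance from its largest possible value to its smallest. With $b_*$ large, the distance stays maximal through any prescribed budget.

The unit may also be made a hidden neuron by adding a maskable output weight equal to one. Every feasible mask must keep that weight, so both minimum sizes increase by one and all distances are unchanged.

### 4.2 Tradeoffs on the Full Simplex

The domain in Theorem 1 depends on $D$. The next two results use the standard simplex and linear targets.

**Theorem 3 (Optimal separation with four neurons).** *For integers $2\le b_*\le n$, there is a ReLU parent on $\Delta_{n+3}$ with one hidden layer of four neurons, two outputs, and $3n+b_*+18$ weights in $(0,1]$, together with targets that are contradictory with margin $1/4$, such that the following hold. The construction is $(1/4,12)$-stable, the minimum safe mask is unique, and*

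$$C_s=C_u=n+14,\qquad D^{\rm fixed}=2n+4,\qquad D^{[b]}=\begin{cases}2n+4,&b<b_*,\\1,&b\ge b_*.\end{cases}$$

The normalized minimum-size and fixed-mask distances both equal $1-12/(n+14)$.

**Theorem 4 (Staircases).** *Fix integers $L\ge1$ and $R\ge2$, and put $k=(L+1)(R+2)-1$. Take any integers $n\ge1$ and*

$$n\ge h_0\ge\dots\ge h_{L-1}\ge0,\qquad 0=b_0<\dots<b_L\le(R-1)n,\qquad b_L\ge2.$$

*There is a ReLU parent on a simplex with one hidden layer of $k$ neurons, two outputs, and weights in $(0,1]$, together with targets that are contradictory with margin $1/4$, such that*

$$C_s=C_u=n+O_{L,R}(1),\qquad D^{[b]}=\begin{cases}2h_j+4,&b_j\le b<b_{j+1},\\1,&b\ge b_L.\end{cases}$$

*The construction is $(1/(2R),3k)$-stable, the minimum safe mask is unique, and $D^{\rm fixed}=2h_0+4$.*

The curve in Eq. (1) declines because a mask can keep the incoming edges of an unused neuron without affecting its output. In our construction, such edges would show up in the second output, which keeps the curve flat between jumps. Appendix A.4 proves both theorems. For fixed $L$, the linear dependence of the width on $R$ is necessary, by the following bound.

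**Proposition 5 (Late jumps require width).** *At tolerance zero, an instance on a simplex with one hidden layer of $k$ neurons and two outputs has $D^{[b]}=D^{\rm sec}$ for all $b\ge k(C_s+C_u+3)+2$. Biases are allowed.*

## 5 THE TRADEOFF IN A RANDOM PARENT

Let $\mathcal N_k$ consist of the functions on $\Delta_n$ of the form

$$f(x)=\sum_{t=1}^k v_t[\langle a_t,x\rangle+\beta_t]_+,\qquad |v_t|\le1,\quad \|a_t\|_\infty,|\beta_t|\le\tfrac18.$$

Larger bounded coefficients can be obtained by repeating neurons. Let $I(f)$ be the set of coordinates on which $f$ depends. Call $f$ *$\varepsilon$-resolved* if, for every $i\in I(f)$, some two points of $\Delta_n$ that differ only in coordinate $i$ have values more than $2\varepsilon$ apart. For two targets, put

$$I_j=I(f_j),\qquad q_s=|I_s\setminus I_u|,\qquad q_u=|I_u\setminus I_s|,\qquad \Lambda(a,b)=[q_u-a]_++[q_s-b]_+.$$

**Theorem 6 (Random-parent law).** *For $k\ge1$ and $0<\varepsilon<1$, there is a constant $K=K(k,\varepsilon)$ with the following property. Let $0<\delta<1$ and $E=\lceil K\log(2n/\delta)\rceil$. Take a fully connected ReLU parent on $\Delta_n$ with one output and two hidden layers, each of width at least $E$. Draw its weights and hidden biases independently from $U[-1,1]$.*

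*With probability at least $1-\delta$, the following hold at tolerance $\varepsilon$, simultaneously for all parameter perturbations of $\ell_\infty$ norm at most $\varepsilon/(30k)$ and all $\varepsilon$-resolved $f_s,f_u\in\mathcal N_k$ with $\sup|f_s-f_u|>2\varepsilon$:*

1. *$|I_j|\le C_j\le|I_j|+E$ for $j\in\{s,u\}$.*
2. *$D^{[a,b]}\ge\Lambda(a,b)-2E$ for all $a,b$, and $D^{[a,b]}\le\Lambda(a,b)+2E+1$ for $a,b\ge E$.*
3. *$D^{[a,b]}=1$ whenever $a\ge q_u+E$ and $b\ge q_s+E$.*
4. *Every minimum safe mask $s$ has $D^{\rm fixed}(s)\ge q_u-E$.*

The proof, in Appendix B, builds a shared core of logarithmic size. Each input then costs one edge, and one bias selects the policy.

**Corollary 7 (Separation without designed weights).** *For $(y,z,z')\in\Delta_{2q+1}$ with $z,z'\in\mathbb R^q$, let*

$$f_s=y-\sum_i z_i,\qquad f_u=y+\sum_i z'_i.$$

*These targets are contradictory with margin $1/2$. Fix $0<\varepsilon<1/2$. On the event of Theorem 6 with $k=16$, we have $C_s,C_u=q+O(E)$ and*

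$$D^{\rm sec}=1,\qquad D^{[b]}=2[q-b]_++O(E)\quad\text{for all }b.$$

*Every minimum safe mask is at least $q-E$ edits from the unsafe set.*

## 6 THE EXACT THRESHOLD FOR ADDITIVE ESTIMATION

An *$\ell$-sparse instance* has the unit-weight linear parent $F_m(x)=\langle m,x\rangle$, an explicit finite domain of vectors in $\{0,\pm1\}^P$ with at most $\ell$ nonzero entries, and integer targets. The values $C_s,C_u$ are supplied with it. Put $N=C_s+C_u$, and fix any tolerance in $[0,1/2)$.

**Theorem 8 (Optimal hardness).**

1. *For $3$-sparse instances, it is NP-hard to distinguish $D^{\rm sec}=D^{[0]}=1$ from $D^{\rm sec}=D^{[0]}=N$.*
2. *Fix $\eta>0$. For $3$-sparse instances with a unique safe mask, it is NP-hard to distinguish the case where $D^{\rm sec},D^{[0]},D^{\rm fixed}$ are all at most $\min\{N^\eta,\eta N\}$ from the case where they all equal $N$, provided $\eta<1$.*
3. *For $2$-sparse instances, $D^{\rm sec}$, $D^{[0]}$ and $D^{\rm fixed}(s)$ are computable in polynomial time.*

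*The hard instances are $(1/2,3)$-stable, and their targets are contradictory with margin $1/2$.*

Always answering $(1+1/N)/2$ estimates the normalized distance within $1/2-1/(2N)$. By statement 1, guaranteeing any strictly smaller error is NP-hard. The earlier result gave error $1/8$ and used $4$-sparse instances. The proof is in Appendix C.

## 7 DISCUSSION

Equation (4) shows that the exact values of $D^{[b]}$ up to a given budget, even together with $D^{\rm fixed}$, can all be maximal while $D^{[b+1]}=1$. Extrapolating in the budget therefore requires a structural assumption, such as the submask condition of Anonymous (2027, Theorem 2). Theorem 6 supplies another setting in which extrapolation is valid up to logarithmic error.

**Limitations.** Theorem 1 uses a union of line segments as its domain and does not prescribe the total number of parent parameters. Theorem 4 treats equal budgets and is not a full characterization on the simplex. Theorem 6 needs two hidden layers and resolved targets, and its constant is exponential in $k$. Its general upper bound starts at budget $E$. None of the results describes masks produced by training.

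## 8 CONCLUSION

Monotonicity, parity and elementary size bounds are the only general restrictions on the tradeoff between mask size and structural security distance. Bounded inputs, unit weights and stability add no further restriction, even for one ReLU unit. Large separations also occur in random parents. Unless P = NP, no efficient estimator has a better worst-case additive guarantee than the midpoint of the possible range.

## A PROOFS FOR SECTION 4

### A.1 Two Lemmas

**Lemma 9 (Stability from a gap).** *Suppose that, for each target, every mask has error either zero or at least $\lambda$, where $0<\lambda\le1$. Suppose also that a parameter perturbation of size $\rho\le1/M$ changes every masked output by at most $M\rho$. Then the construction is $(\lambda/2,M)$-stable.*

*Proof.* Let $\varepsilon<\lambda/2$ and $\rho\le\varepsilon/M$. An exact mask has perturbed error at most $\varepsilon$. Any other mask has perturbed error at least $\lambda-\varepsilon>\varepsilon$. □

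**Lemma 10 (Encoding in one unit).** *Let $Z\subset\mathbb Z^P$ be finite and let $g,r\in\mathbb Z^P$. Suppose that all these vectors have $\ell_1$ norm at most $M$, and that*

$$\{m\in\{0,1\}^P:\langle m,g\rangle=1,\ \langle m,z\rangle\le0\text{ for all }z\in Z\}=S\cup U.$$

*Suppose that $S,U$ are nonempty and that $\langle m,r\rangle$ equals $1$ on $S$ and $0$ on $U$. Then $F_m(x)=[\langle m,x\rangle]_+$, on the domain*

$$\mathcal X=\{tx:0\le t\le1,\ x\in Z\cup\{g,r\}\},$$

*has $[0,1]$-valued targets whose exact feasible sets are $S$ and $U$. They are contradictory with margin $1/2$, and the construction is $(1/2,M)$-stable.*

*Proof.* Every mask in $S\cup U$ outputs $1$ at $g$ and $0$ on $Z$. At $r$, it outputs $1$ if it lies in $S$ and $0$ otherwise. By positive homogeneity, the masks in $S$ compute a common function $f_s$, and those in $U$ a common function $f_u$.

Conversely, a mask that agrees with a target on $Z\cup\{g\}$ lies in $S\cup U$, and its value at $r$ determines the set. All outputs on $Z\cup\{g,r\}$ are integers, so every inexact mask has error at least one. Lemma 9 applies because ReLU is $1$-Lipschitz. Finally, take $\mathcal B=\{tg:0\le t\le1\}$, $\mathcal R=\{r\}$, and the score $1/2-y$, where $y$ is the output. □

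### A.2 Proof of Theorem 1

Statement 3 implies statement 1. Assume statement 1. Monotonicity and $D(0,0)\le c_s+c_u$ follow from the definition. At a corner $(a,b)$, an optimal pair $(s,u)$ has sizes exactly $c_s+a$ and $c_u+b$, since otherwise a smaller budget would give the same distance. The identity

$$d_{\rm H}(s,u)=\big||s|-|u|\big|+2\min\{|s\setminus u|,|u\setminus s|\}$$

gives Eq. (3). It remains to derive statement 3 from statement 2.

**Corner data.** Corners with the same value form an antichain in $\mathbb N^2$, and such antichains are finite. Since $D$ is bounded, there are finitely many corners. Every point lies above a corner with the same value.

For a corner $p=(a,b)$, put

$$\sigma_p=c_s+a,\qquad \tau_p=c_u+b,\qquad \kappa_p=\frac{\sigma_p+\tau_p-D(p)}2.$$

By statement 2, $\kappa_p$ is an integer with $0\le\kappa_p\le\min\{\sigma_p,\tau_p\}$. If $p\ne(0,0)$, then $D(p)<c_s+c_u$, and hence

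$$\kappa_p\ge\lfloor(a+b)/2\rfloor+1. \tag{5}$$

We construct masks $s_p,u_p$ of sizes $\sigma_p,\tau_p$ with intersection of size $\kappa_p$. Their distance is then $D(p)$. The coordinates form three disjoint parts: an axis part, a $+$ part, and a $-$ part. Every block below consists of new coordinates and may be empty.

**Corners with $a=0$.** List these as $p_0,\dots,p_\ell$ in increasing order, and write $\kappa_j=\kappa_{p_j}$. Then $0\le\kappa_0<\dots<\kappa_\ell\le c_s$. In the axis part, take coordinates $z_1,\dots,z_{c_s}$ and blocks $B_{p_j}$ of size $\tau_{p_j}-\kappa_j$. Set

$$s_{p_j}=s^\star=\{z_1,\dots,z_{c_s}\},\qquad u_{p_j}=\{z_1,\dots,z_{\kappa_j}\}\cup B_{p_j}.$$

**Corners with $a\ge1$.** Give $p$ type $+$ if $\sigma_p>\kappa_p$, and type $-$ otherwise. In the latter case, $\tau_p-\kappa_p=D(p)\ge1$. The *route* of $p$ is

$$(0,0),(1,0),\dots,(a,0),(a,1),\dots,(a,b).$$

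Its *stations* are the points on it with positive even coordinate sum.

Build a separate forest for each type. It has an internal node for each point that is a station of some corner of that type, and a leaf $\lambda_p$ for each such corner $p$. The root-to-leaf path $\pi_p$ consists of the stations of $p$ in order, followed by $\lambda_p$. This is a forest because an initial segment of a route is the route of its endpoint.

Each forest has at most three roots, among $(2,0)$, $(1,1)$ and $\lambda_{(1,0)}$. A node has at most six children: three stations two steps further on, and three leaves for corners zero or one step further on.

Each node is a coordinate in the part of its type. Add coordinates $t^+$ and $t^-$ to the respective parts. By Eq. (5), $|\pi_p|\le\kappa_p$, so we may take a block $J_p$ of size $\kappa_p-|\pi_p|$. Define

$$\begin{array}{lll}
\text{type }+:& s_p=\pi_p\cup J_p\cup A_p\cup\{t^+\},& u_p=\pi_p\cup J_p\cup B_p,\\
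\text{type }-:& s_p=\pi_p\cup J_p\cup A_p,& u_p=\pi_p\cup J_p\cup B_p\cup\{t^-\}.
\end{array}$$

The blocks $A_p,B_p$ are sized so that $|s_p|=\sigma_p$ and $|u_p|=\tau_p$. The definition of the types makes these sizes nonnegative. All three blocks lie in the part of the type of $p$.

Let $S=\{s_p\}$ and $U=\{u_p\}$, with $p$ ranging over all corners. Their minimum sizes are $c_s$ and $c_u$, and $s^\star$ is the only minimum safe mask.

**The distances are correct.** The pairs $(s_p,u_p)$ give $D^{[a,b]}\le D(a,b)$ everywhere. A corner pair within budget $(a,b)$ has $p\le(a,b)$, so its distance is at least $D(a,b)$. It therefore suffices to show that every other pair has distance at least $c_s+c_u$.

Masks from different parts are disjoint, and every pair in the axis part is a corner pair. Consider distinct corners $p=(a,b)$ and $p'=(a',b')$ of the same type. The intersection $s_p\cap u_{p'}$ consists of their common stations. Each lies below both $p$ and $p'$, so its coordinate sum is at most $a+b'$. These sums are distinct positive even integers. Thus $2|s_p\cap u_{p'}|\le a+b'$, and

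$$d_{\rm H}(s_p,u_{p'})=(c_s+a)+(c_u+b')-2|s_p\cap u_{p'}|\ge c_s+c_u.$$

**Constraints of bounded norm.** From now on, the name of a coordinate also denotes its mask bit. Let $h^\pm$ be the sum of the roots of the corresponding forest.

If $\kappa_0=0$, choose a bit $w$ in $B_{p_0}$, which then has size $c_u\ge1$. Otherwise put $w=0$. If $\kappa_\ell=c_s$, choose a bit $w'$ in $B_{p_\ell}$, which then has size $D(p_\ell)\ge1$. Otherwise put $w'=0$. Define the linear forms

$$g=z_1+w+h^++h^-,\qquad r=z_{c_s}-w'+t^++h^--t^-.$$

The coefficient vectors of $g$, $r$ and $g-r$ have $\ell_1$ norms at most $8$, $7$ and $9$. Impose $g=1$ and the following constraints.

- **(C1)** For $1\le i<c_s$, require $z_i\ge z_{i+1}$, with equality unless $i$ is some $\kappa_j$. Also require $w'\le z_{c_s}$.
- **(C2)** Every bit of $B_{p_j}$ equals $w$ if $\kappa_j=0$, equals $w'$ if $\kappa_j=c_s$, and equals $z_{\kappa_j}-z_{\kappa_j+1}$ otherwise.
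- **(C3)** Every internal node equals the sum of its children, every bit of $J_p$ equals $\lambda_p$, and $t^\pm\le h^\pm$.
- **(C4)** For each corner $p$ off the axis, all bits $\alpha\in A_p$ and $\beta\in B_p$ satisfy
$$\alpha\le\lambda_p,\quad \alpha\le r,\quad \alpha\ge\lambda_p-(g-r),$$
$$\beta\le\lambda_p,\quad \beta\le g-r,\quad \beta\ge\lambda_p-r.$$

After splitting equalities, these are homogeneous integer inequalities of norm at most $11$. Substitution shows that all masks in $S\cup U$ satisfy them and have $g=1$, with $r=1$ on $S$ and $r=0$ on $U$.

Conversely, take a binary solution. Since $g=1$, exactly one of $z_1$, $w$ and the roots equals one. If a forest has no active root, (C3) and (C4) force its whole part to vanish. If $z_1=w=0$, (C1) and (C2) force the axis part to vanish. Three cases remain.

- If $w=1$, all $z_i$ and $w'$ vanish, and the mask is $u_{p_0}$.
- If $z_1=1$, the active $z_i$ form a prefix whose length is $c_s$ or some $\kappa_j$. A length $\kappa_j<c_s$ gives $u_{p_j}$. Length $c_s$ gives $s^\star$ if $w'=0$, and $u_{p_\ell}$ if $w'=1$.
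- If a root is active, (C3) selects exactly one path $\pi_p$ and its block $J_p$. The bit $t^\pm$ determines $r\in\{0,1\}$. By (C4), the bits of $A_p$ equal $r$, those of $B_p$ equal $1-r$, and the blocks of other corners vanish. The mask is $s_p$ or $u_p$.

The solution set is therefore $S\cup U$. Lemma 10 with $M=11$ completes the proof. □

### A.3 Proof of Corollary 2

Theorem 1 shows that $d$ must be nonincreasing, with $d(0)$ even and at most $2c$. Also $\varphi=D^{[0,\infty]}\le d(0)$. An unsafe mask at distance $\varphi$ from the minimum safe mask has size at most $c+\varphi$, so $d(\varphi)\le\varphi$.

Conversely, assume Eq. (2). Mark the point $(0,\varphi)$ with value $\varphi$. For every $b\ge0$, mark $(b,b)$ with value $d(b)$ if $d(b)$ is even, and mark $(b,b-1)$ with that value otherwise. Let $D(p)$ be the least value of a mark at or below $p$.

Every mark satisfies Eq. (3), and every corner of $D$ is a mark of the same value. Theorem 1 therefore applies. For $b\ge\varphi$ we have $d(b)\le d(\varphi)\le\varphi$, so $D(b,b)=d(b)$ for all $b$. The only marks with first coordinate zero have values $d(0)$ and $\varphi$. Hence $D^{\rm fixed}=\varphi$. □

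### A.4 Proof of Theorems 3 and 4

For Theorem 3, take $L=1$, $R=2$, $h_0=n$ and $b_1=b_*$. In both cases, put $h_L=0$.

**Neurons.** Divide the hidden neurons into stages $0,\dots,L$. Stage $j<L$ consists of a set $H_j$ and two further neurons $A_j,B_j$. Its *modes* are $H_j\cup\{A_j\}$ and $H_j\cup\{B_j\}$. Stage $L$ consists of a set $H_L$, which is its only mode.

For Theorem 3, take $|H_0|=0$ and $|H_1|=2$, so there are $k=4$ neurons. For Theorem 4, take $|H_j|=R$ for $j<L$ and $|H_L|=R+1$. Let $\mu_j$ be the size of a mode of stage $j$, and put

$$e_j=n+b_j+\mu_j-\mu_0-\mathbf 1_{\{j=L\}}.$$

In both cases, $n\le e_j\le Rn$ and $e_j-h_j\le n|H_j|$.

**Edges and targets.** There are no biases. Every neuron has a unit-weight edge to each of the two outputs. The targets are linear, and we specify them at the basis vectors of three kinds of inputs.

*Control inputs.* The *cells* of stage $j$ are the singletons of $H_j$ and, if $j<L$, the pair $\{A_j,B_j\}$. For every union $T$ of one cell from each stage, add an input with unit-weight edges to the neurons in $T$. Both targets equal $(|T|,|T|-1)$ there.

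*Data inputs.* There are $n$ of these, and both targets equal $(1,0)$ at each. Stage $j$ has $e_j$ slots, assigned cyclically to the data inputs. Let $\nu_{j,i}\in\{1,\dots,R\}$ be the number of slots of input $i$. Each of the first $h_j$ slots gives an edge from its input to $A_j$ and another to $B_j$. Cut the remaining slots into runs of at most $n$ consecutive slots, and connect each run to its own neuron of $H_j$. This is possible because $e_j-h_j\le n|H_j|$, and it creates no parallel edges. Every edge from input $i$ into stage $j$ has weight $1/\nu_{j,i}$. Thus the edges from one data input into any mode have total weight one.

*Security input.* This input has an edge of weight $1/2$ to each $A_j$, of weight $1$ to each $B_j$, and of weight $1/2$ to each of two neurons in $H_L$. The safe target is $(1/2,0)$, and the unsafe target is $(1,0)$.

Let $\mathcal B$ be the face on which the security input vanishes, and let $\mathcal R$ consist of its basis vector. The score $y_1-3/4$ gives margin $1/4$.

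**Feasible masks.** All weights and inputs are nonnegative, so every masked network is linear on the simplex. Consider a mask with error less than $1/R$ for one of the targets.

The first output at the control inputs forces every control edge and every first-output edge to be present. Let $O$ be the set of neurons whose second-output edge is absent. The second output at the control inputs gives $|O\cap T|=1$ for every $T$. Exchanging one cell of $T$ shows that all cells of a stage meet $O$ in the same number of neurons. These numbers sum to one over the stages, so $O$ is a mode.

Every data or security edge has weight at least $1/R$. The second output therefore forbids all such edges into neurons outside $O$. The first output then requires every data edge into $O$. At the security input, the first output is a multiple of $1/2$, so it must equal its target. This leaves:

- for each $j<L$, one safe mask with mode $H_j\cup\{A_j\}$ and one unsafe mask with mode $H_j\cup\{B_j\}$;
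- with mode $H_L$, two safe masks that each keep one security edge, and one unsafe mask that keeps both.

These masks match their targets at every basis vector, so they are exact. A perturbation of size $\rho\le1$ changes each output by at most $k(2\rho+\rho^2)\le3k\rho$. Lemma 9 gives $(1/(2R),3k)$-stability.

**Sizes and distances.** Let $Q$ be the number of control edges. A feasible mask of stage $j$ keeps $Q+k+(k-\mu_j)+e_j$ edges besides its security edges. Put $C=Q+2k-\mu_0+n+1$. Both masks of stage $j<L$ have size $C+b_j$. At stage $L$, the safe masks have size $C+b_L-1$ and the unsafe mask has size $C+b_L$. Since $b_L\ge2$, we have $C_s=C_u=C$, and the minimum safe mask is unique.

The pair at stage $j<L$ differs in $2h_j$ data edges, two second-output edges, and two security edges. A safe and an unsafe mask at stage $L$ differ in one edge. Masks from different stages differ in at least $2n$ data edges, two second-output edges, and two security edges. Their distance is thus at least $2n+4\ge2h_0+4$. The formulas for $D^{[b]}$ and $D^{\rm fixed}$ follow.

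In Theorem 3 there are two control inputs, $Q=6$ and $\mu_0=1$, so $C=n+14$. The parent has $3n+b_*$ data edges, six control edges, four security edges, and eight output edges. □

### A.5 Proof of Proposition 5

A mask *reads* an input if it keeps an edge leaving that input. Fix a minimum safe mask and a minimum unsafe mask, and let $I$ be the set of inputs that they read. Then $|I|\le C_s+C_u$. Both targets satisfy $f_j(x)=f_j(x_I)$, where $x_I$ sets the other coordinates to zero.

Deleting all edges from inputs outside $I$ replaces a masked function $F(x)$ by $F(x_I)$. This preserves exact feasibility and does not increase Hamming distances. Hence some closest pair consists of masks of size at most $k|I|+3k+2$, counting output edges and biases. □

## B PROOFS FOR RANDOM PARENTS

### B.1 Proof of Theorem 6

Put $\eta=\varepsilon/(30k)$, and fix a finite $\eta$-net $\Gamma\subset[-1,1]$. A uniform weight lies within $\eta$ of any given point of $[-1,1]$ with probability at least $\eta/2$. Treat first-layer biases as edges from an input $x_0=1$. The construction uses only the first $W$ neurons in each hidden layer, with $W$ chosen below.

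**An event independent of the targets.** Require first that, for each $(\beta,v)\in\Gamma^2$, at least $2k$ second-layer neurons have bias and output weight within $\eta$ of $\beta$ and $v$. For each list $\omega\in(\Gamma^2)^{2k}$, fix $2k$ distinct neurons matching that list. Make this choice using only the second-layer biases and the output weights.

Require next that, for each $\omega$, each $g\in\Gamma^{2k}$, and each $i\in\{0,\dots,n\}$, some first-layer neuron has both of these properties:

- its weight from input $i$ lies in $[1-\eta,1]$;
- its weights to the neurons chosen for $\omega$ are coordinatewise within $\eta$ of $g$.

These weights are independent of those used in the first requirement. Splitting the second layer into $2k$ groups and taking a union bound, the probability that either requirement fails is at most

$$2k|\Gamma|^2(1-\eta^2/4)^{\lfloor W/(2k)\rfloor}+(n+1)|\Gamma|^{6k}\big(1-(\eta/2)^{2k+1}\big)^W.$$

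This is at most $\delta$ for $W=\lceil K_0\log(2n/\delta)\rceil$ and a suitable $K_0(k,\varepsilon)$. Choose $K$ so that $E\ge2kW+4k+1$. Assume that both requirements hold, and fix any targets and perturbation allowed by the theorem.

**An ideal network.** Number the neurons of $f_s$ by $1,\dots,k$ and those of $f_u$ by $k+1,\dots,2k$. For $t\le k$, put $a_{t,0}=-1/2$ and $\beta'_t=\beta_t$. For $t>k$, put $a_{t,0}=1/2$ and $\beta'_t=\beta_t-1/2$. For $I\subseteq\{0,\dots,n\}$, define

$$G_I(x)=\sum_{t=1}^{2k}v_t\Big[\sum_{i\in I}a_{t,i}x_i+\beta'_t\Big]_+.$$

The original preactivations lie in $[-1/4,1/4]$. So the last $k$ neurons vanish if $0\notin I$, the first $k$ vanish if $0\in I$, and all activations are at most $1/4$. Consequently,

$$G_I=f_s\ \text{ if }I_s\subseteq I\text{ and }0\notin I,\qquad G_I=f_u\ \text{ if }I_u\cup\{0\}\subseteq I. \tag{6}$$

**Embedding.** Round $(\beta'_t,v_t)_t$ to a list $\omega$, and take the second-layer neurons chosen for it. The *core* consists of their biases, their output edges, and their edges from the first $W$ first-layer neurons. It has at most $E-1$ parameters.

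For each $i$, round $(a_{t,i})_t$ to a vector $g$. Let $e_i$ be the edge from input $i$ to a neuron supplied by the second requirement. Let $m_I$ consist of the core and the edges $e_i$ for $i\in I$. Then

$$|m_I|\le|I\setminus\{0\}|+E,\qquad d_{\rm H}(m_I,m_{I'})=|I\mathbin\triangle I'|. \tag{7}$$

After perturbation, each $e_i$ has weight within $2\eta$ of one. These weights are positive, so the first layer acts linearly, even if several inputs share a neuron. The weight from the endpoint of $e_i$ to neuron $t$ is within $3\eta$ of $a_{t,i}$, counting rounding, selection and perturbation. The effective coefficient of $x_i$ therefore differs from $a_{t,i}$ by at most

$$3\eta(1+2\eta)+2\eta|a_{t,i}|\le5\eta.$$

Second-layer biases and output weights are within $3\eta$ of their ideal values. Since $\sum_{i=0}^n x_i\le2$, each second-layer preactivation has error at most $13\eta$. The output of $m_I$ thus differs from $G_I$ by at most

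$$2k\big(13\eta(1+\eta)+3\eta/4\big)\le30k\eta=\varepsilon.$$

**Upper bounds.** Equations (6) and (7) give $C_j\le|I_j|+E$. Since $f_j$ is $\varepsilon$-resolved, every feasible mask for it reads all of $I_j$. Hence $C_j\ge|I_j|$, which proves statement 1.

Let $a,b\ge E$. Form $I$ by adding $\min\{a-E,q_u\}$ elements of $I_u\setminus I_s$ to $I_s$. Form $I'$ by adding $\min\{b-E,q_s\}$ elements of $I_s\setminus I_u$ to $I_u\cup\{0\}$. The masks $m_I,m_{I'}$ are feasible and within budget, so

$$D^{[a,b]}\le\Lambda(a-E,b-E)+1\le\Lambda(a,b)+2E+1.$$

The feasible sets are disjoint because $\sup|f_s-f_u|>2\varepsilon$. The first inequality therefore also gives statement 3.

**Lower bounds.** A safe mask within budget $a$ has size at most $|I_s|+E+a$ and reads all of $I_s$. It misses at least $[q_u-a-E]_+$ inputs of $I_u\setminus I_s$, all of which every unsafe mask reads. Each missed input contributes a differing edge. Taking $a=0$ proves statement 4.

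Likewise, an unsafe mask within budget $b$ misses at least $[q_s-b-E]_+$ inputs of $I_s\setminus I_u$. The two input sets are disjoint, so $D^{[a,b]}\ge\Lambda(a+E,b+E)\ge\Lambda(a,b)-2E$. □

### B.2 Proof of Corollary 7

Each of $y$, $\sum_i z_i$ and $\sum_i z'_i$ is a sum of eight neurons with coefficients in $\{0,1/8\}$, so both targets lie in $\mathcal N_{16}$. Comparing the origin with the basis vectors shows that they are $\varepsilon$-resolved. Also $\sup|f_s-f_u|=1$.

The targets both equal $y$ where $z=z'=0$. They equal $-1/2$ and $1/2$ where $\sum_i z_i=\sum_i z'_i=1/2$, so the output itself serves as the score.

Apply Theorem 6 with $|I_s|=|I_u|=q+1$ and $q_s=q_u=q$. For $b<E$, the upper bound follows from $D^{[b]}\le C_s+C_u\le2q+2+2E$. □

## C PROOF OF THEOREM 8

We use the following NP-complete problem (Gonzalez, 1985). Given $\nu$ three-element sets such that every element of the universe lies in exactly three of them, decide whether some subfamily partitions the universe.

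In a sparse instance, each input imposes a linear equation on the mask, with the target value as its right-hand side. By integrality, feasibility at tolerance below $1/2$ means satisfying these equations exactly. For $3$-sparse instances, Lemma 9 gives $(1/2,3)$-stability.

**Common equations.** Take bits $c$ and $x_i,\bar x_i$ for $1\le i\le\nu$. For both targets, impose $x_i+\bar x_i-c=0$. For each element, lying in sets $i,j,l$, impose $x_i+x_j-\bar x_l=0$.

If $c=0$, all these bits vanish. If $c=1$, the solutions correspond to exact covers, and each has $\nu+1$ active bits. Call their supports *cover masks*. Add blocks $A,B$, with two-variable equations forcing all bits of $A$ to equal one of them, $\alpha$, and all bits of $B$ to equal one of them, $\beta$.

**Statement 1.** Take $|A|=\nu$, $|B|=\nu+2$, and one further bit $t$. Impose

$$\alpha+\beta+c=1,\qquad t-\alpha+\beta=\begin{cases}0&\text{for }f_s,\\1&\text{for }f_u.\end{cases}$$

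The safe masks are $A\cup\{t\}$ and the cover masks $V$. The unsafe masks are $B$ and the sets $V\cup\{t\}$. All safe masks have size $\nu+1$, and all unsafe masks have size $\nu+2$. If a cover exists, the distance is one. Otherwise the only two feasible masks are disjoint, and the distance is $N$.

**Statement 2.** Omit $t$. Take $|A|=\lceil1/\eta\rceil(\nu+1)^{\lceil1/\eta\rceil}$ and $|B|=|A|+\nu+1$. Impose

$$\alpha+\beta=1,\qquad \beta+c=\begin{cases}0&\text{for }f_s,\\1&\text{for }f_u.\end{cases}$$

The only safe mask is $A$. The unsafe masks are $B$ and the sets $A\cup V$, all of the same size. The three distances therefore coincide. They equal $\nu+1\le\min\{N^\eta,\eta N\}$ if a cover exists, and $N$ otherwise.

Both reductions take polynomial time, and their minimum sizes do not depend on whether a cover exists. In each, let $\mathcal R$ consist of the one input on which the targets differ, and let $\mathcal B$ contain the rest. The score $y-1/2$ makes the targets contradictory with margin $1/2$.

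**Statement 3.** Join two coordinates if they occur in the same input. This graph is the same for both targets. Along an edge, either bit determines the other, so each connected component has at most two feasible assignments per target. They can be found by propagation.

Each feasible set is the product of these lists. Its minimum-size masks are the products of the minimum-size assignments. Hamming distance is additive over components, so each of the three distances is a sum of minima over at most four pairs. □
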